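\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\CC{\mathcal{C}}
\def\BB{\mathcal{B}}
\def\UU{\mathcal{U}}
\def\eps{\varepsilon}
\def\qb{\bar q}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}

\begin{document}

\title{The limits of distribution-free confidence bands\\ for a log-concave density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walther, Ali, Shen and Boyd obtain a confidence band for a univariate log-concave density from a distribution-free confidence set for its cdf, namely a weighted Bonferroni scan over dyadic blocks of order statistics. We determine how much any other distribution-free set could gain, at confidence levels above $5/6$. With width measured on the log scale and capped at one, every such set is matched by a reweighted scan: the scan's median width is at most a constant times larger, at every log-concave density and every point inside its support, and the constant depends only on the confidence level. At kinks of the log density the distribution-free rate is $(\log n/n)^{1/3}$, and we find its sharp constant. If the quantile level of the kink is known to lie in a set $E$, the best constant is proportional to the cube root of the packing dimension of $E$. This logarithm is a cost of the method and not of simultaneous coverage. Letting the weights depend on the candidate density gives a band with the same finite sample guarantee whose width has the optimal order $n^{-1/3}$ at each kink of each log-concave density.
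\end{abstract}

\section{Introduction}

No informative confidence interval for the value of a density exists without some assumption on that density, see Donoho~(1988). A shape constraint can serve as this assumption, and it permits bands that need no bandwidth and are valid at every sample size. We consider densities $f=e^{\phi}$ on the real line with $\phi$ concave.

The standard construction inverts a goodness-of-fit test. A candidate cdf $G$ is retained if $G(X_1),\ldots,G(X_n)$ pass a test of uniformity, and the band is the envelope of the retained densities that have the required shape. Versions of this idea appear in Hengartner and Stark~(1995), D\"umbgen~(1998) and Davies and Kovac~(2004). Walther, Ali, Shen and Boyd~(2022), henceforth WASB, brought it to log-concave densities. Their test is a weighted Bonferroni scan adapted from Walther and Perry~(2022). They prove that the width is $O_P(\sqrt{\log\log n/n})$ on compact subsets of the interior of an interval where $\phi$ is linear, and they conjecture the minimax rate for smooth $\phi$. Their theorem does not cover the kinks where linear pieces meet.

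The test of uniformity is the only free ingredient of this construction. We ask what the best choice can achieve, and whether a different construction can achieve more. There are three results.

First, up to constants only the weights matter. For every test of uniformity there are weights for which the scan of WASB does as well, at all log-concave densities and all points inside their support (Theorem~\ref{thm1}). This is a finite sample statement about the width on the log scale, capped at one. One explicit choice of weights can be beaten by more than a constant only on a small set of quantile levels (Corollary~\ref{cor}).

Second, we find the exact asymptotic limit of the construction at a kink. Suppose that $\phi'$ drops by $\kappa>0$ at $x$, and that $F(x)$ is known to lie in $E\subset(0,1)$. The smallest width for $\phi(x)$ that a sequence of tests of uniformity can guarantee is, to first order,
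\begin{equation}\label{headline}
(\dim_P E)^{1/3}\left(\frac{\kappa\log n}{2nf(x)}\right)^{1/3},
\end{equation}
where $\dim_P$ is the packing dimension (Theorem~\ref{thm2}).

Third, the whole construction is suboptimal in rate. If each candidate $g$ is tested with weights that follow the curvature of $\log g$, then coverage remains simultaneous and valid in finite samples, and the width at each kink falls to the optimal order $n^{-1/3}$ (Theorem~\ref{thm3}).

The closest earlier lower bounds are those of D\"umbgen~(2003), who found sharp constants for bands for monotone and convex functions in Gaussian white noise. Datta, Mukherjee and Sen~(2024) treat several dimensions. In the convex case these bounds concern the largest deviation over a region where the function is smooth and curved. The logarithm arises there because the function can be perturbed in many places. That mechanism is absent at a fixed point or an isolated kink, and Theorem~\ref{thm3} shows that no argument valid for all bands could give (\ref{headline}). Cai, Low and Xia~(2013) obtain benchmarks at each monotone or convex regression function, for intervals that need to cover only at one point. Lewis et al.~(2025) construct a multiscale band for the score of a log-concave density. To our knowledge, the widths attainable by distribution-free sets have not been characterized before, nor shown to be inferior in rate to those of other bands.

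Several ideas are borrowed. That a test has substantial power in only a limited number of directions is the theme of Janssen~(2000). Mixtures of disjoint bumps, and kernels derived from least favorable pairs, are used as in D\"umbgen and Spokoiny~(2001) and D\"umbgen~(2003). Bounding the set of parameters where a procedure is unusually good goes back to Le Cam~(1953) and, through Kraft's inequality, to Rissanen~(1984). Choosing a different test for each candidate in order to shorten a confidence set goes back at least to Pratt~(1961).

\section{Constructing bands from distribution-free confidence sets}

Fix $\alpha\in(0,1/6)$. Let $X_1,\ldots,X_n$ be i.i.d.\ from a log-concave density $f=e^\phi$ with cdf $F$, and let $F_n$ be the empirical cdf. We use the same letter for a cdf and its measure. For $x$ in $S_f:=\{x:0<F(x)<1\}$ we write
$$
q:=F(x),\qquad \qb:=\min(q,1-q).
$$
A confidence set $\CC$ for $F$ induces the band
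\begin{equation}\label{band}
\hat\ell(x):=\inf_g\log g(x),\qquad \hat\mu(x):=\sup_g\log g(x),
\end{equation}
where $g$ ranges over the log-concave densities whose cdf $G$ lies in $\CC$. We call these $g$ \emph{retained}. The width is
$$
W(x):=\min\{1,\ \hat\mu(x)-\hat\ell(x)\},
$$
with $W(x):=0$ if $\hat\mu(x)=-\infty$. Up to a constant, this is the width of the band for the density divided by its upper limit.

\subsection{Distribution-free sets and weighted Bonferroni sets}

We call $\CC$ \emph{distribution-free} if
\begin{equation}\label{df}
\CC=\{G\mbox{ continuous}:\ (G(X_1),\ldots,G(X_n))\in A\}
\end{equation}
for some Borel set $A\subset[0,1]^n$ of Lebesgue measure at least $1-\alpha$; compare Birnbaum and Rubin~(1954). Nothing else is assumed about $A$. The definition includes the Kolmogorov-Smirnov, Kuiper and Berk-Jones sets, the set of D\"umbgen and Wellner~(2023), and every test based on the spacings of the $G(X_i)$.

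A \emph{block} is a pair $I=(m,i)$, where the \emph{size} $m\in\{1,2,4,\ldots\}$ is a power of two and $i$ is an integer with $1\le i\le (n-1)/m$. It determines the random interval
$$
Y_I:=\bigl[X_{(1+(i-1)m)},\,X_{(1+im)}\bigr).
$$
\emph{Weights} are numbers $w_I\ge0$ with $\sum_Iw_I\le1$. Let $\BB(w,\alpha)$ consist of the continuous $G$ such that, for every block, $G(Y_I)$ lies between the $\alpha w_I/2$ and $1-\alpha w_I/2$ quantiles of the Beta$(m,n+1-m)$ distribution. Since this is the distribution of $F(Y_I)$, the set $\BB(w,\alpha)$ is distribution-free.

The set of WASB is $\BB(w^{\rm W},\alpha)$ for the following weights. The sizes with $\log n\le m\le n/8$ are numbered $B=0,1,\ldots$ in increasing order. The $B$th size receives total weight proportional to $1/(B+2)$, shared equally among its blocks. We will also use
$$
w^0_I:=\tfrac12(m/n)^2,
$$
a Bonferroni analogue of the calibration of D\"umbgen and Spokoiny~(2001).

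\subsection{A local benchmark}

A size $m$ is \emph{admissible} at $x$ if $(n\qb)^{2/3}\le m\le n\qb/128$. A block $(m,i)$ is \emph{near} $q$ if $|i-nq/m|\le5$. Put
\begin{align*}
h_m=h_m(x)&:=\frac{8m}{nf(x)},\qquad
\Delta(x,h):=\phi(x)-\frac{\phi(x-h)+\phi(x+h)}2,\\
\lambda_w(m,q)&:=\max\{\log(e/w_I):\ I\mbox{ has size $m$ and is near }q\},
\end{align*}
and define
\begin{equation}\label{r}
r_w(f,x):=\min\left\{1,\ \min_{m\ \rm admissible}\left(\Delta(x,h_m)+\sqrt{\frac{\lambda_w(m,q)}m}\right)\right\}.
\end{equation}
This equals one if no size is admissible. The two terms are the bias and the noise of a block of $m$ observations. We abbreviate $r_0:=r_{w^0}$.
\medskip

{\bf Remarks: 1.} For computation, WASB relax (\ref{band}) to a finite dimensional problem. This can only widen the band, so our lower bounds apply to it. Our upper bounds are for (\ref{band}) itself.

{\bf 2.} If an event involving $W$ is not measurable, its probability is read as an inner probability. Numerical constants are chosen for convenience and are far from sharp, except in Theorem~\ref{thm2}.

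\section{Finite sample statistical performance}

Part (a) of the next theorem is a bias-variance bound. The main assertion is part (b): every distribution-free set, however it was designed, has implicitly divided one unit of weight among the blocks.

\begin{Theorem}\label{thm1}
\begin{enumerate}
\item[(a)] For $\eta\in(0,1)$ there is $C=C(\alpha,\eta)$ such that the following holds for all $n$, all weights $w$ and all log-concave $f$. With probability at least $1-\eta$, every $g$ retained by $\BB(w,\alpha)$ satisfies
$$
\min\{1,|\log g(x)-\phi(x)|\}\ \le\ C\,r_w(f,x)\quad\mbox{for all }x\in S_f.
$$
On this event $W(x)\le2C\,r_w(f,x)$ for all $x\in S_f$.
\item[(b)] There is $c=c(\alpha)>0$ such that for every $n$ and every distribution-free set $\CC$ there are weights $w$ for which the band induced by $\CC$ satisfies
$$
\Pr_f\{W(x)\ge c\,r_w(f,x)\}\ \ge\ 1-3\alpha\quad\mbox{for all log-concave $f$ and all }x\in S_f.
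$$
\end{enumerate}
\end{Theorem}

The weights in (b) depend on neither $f$ nor $x$. Taking $\eta=1/4$ shows that the median width of $\BB(w,\alpha)$ is at most a constant $C(\alpha)$ times that of $\CC$, at every $f$ and $x$. In this sense the weighted Bonferroni sets form a complete class up to constants.

Weights can favor a few quantile levels, but only a few:

\begin{Corollary}\label{cor}
For every $n$, every distribution-free set and every $\eta\in(0,1)$ there is a set $\mathcal N\subset(0,1)$ of Lebesgue measure at most $\eta$ such that
$$
\Pr_f\left\{W(x)\ge\frac{c(\alpha)\,r_0(f,x)}{\sqrt{\log(e/\eta)}}\right\}\ \ge\ 1-3\alpha
$$
for all log-concave $f$ and all $x\in S_f$ with $F(x)\notin\mathcal N$.
\end{Corollary}

If $n\qb\ge(\log n)^{3/2}$, then WASB use all admissible sizes, and $\lambda_{w^{\rm W}}(m,q)\le C(\log(n/m)+\log\log n)$. Hence $r_{w^{\rm W}}\le C\sqrt{\log\log n}\;r_0$ for $n\ge3$. The factor $\sqrt{\log\log n}$ can be dropped if the minimum defining $r_0$ is attained at some $m\le n/\log n$. So for fixed $\eta$, outside $\mathcal N$ and the extreme tails, no distribution-free set improves on $\BB(w^{\rm W},\alpha)$ by more than a factor of order $\sqrt{\log\log n}$.

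\section{Large sample performance at a kink}

A point $x\in S_f$ is a \emph{kink} if $\kappa:=\phi'(x-)-\phi'(x+)>0$. Nothing else is assumed about $\phi$ near $x$. Put
$$
\rho_n(f,x):=\left(\frac{\kappa\log n}{2nf(x)}\right)^{1/3},
$$
and write $W_n$ for the width at sample size $n$.

\subsection{The sharp constant for distribution-free sets}

The upper box dimension of $E\subset(0,1)$ is $\limsup_{t\to0}\log N(E,t)/\log(1/t)$, where $N(E,t)$ is the least number of intervals of length $t$ that cover $E$. The packing dimension $\dim_PE$ is the infimum of the $s$ such that $E$ is covered by countably many sets of upper box dimension at most $s$, see Ch.~3 in Falconer~(2003). It is zero for countable sets and one for sets of positive Lebesgue measure.

\begin{Theorem}\label{thm2}
Let $s>0$.
\begin{enumerate}
\item[(a)] Let $(\CC_n)$ be any sequence of distribution-free sets. Let $E_s$ consist of the $q\in(0,1)$ for which some log-concave $f$ has a kink $x$ with $F(x)=q$ and
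$$
\liminf_{n\to\infty}\ \Pr_f\bigl\{W_n(x)\le s^{1/3}\rho_n(f,x)\bigr\}\ >\ 2\alpha.
$$
Then $\dim_PE_s\le s$.
\item[(b)] If $E\subset(0,1)$ and $\dim_PE<s$, then there is a sequence of distribution-free sets such that
$$
\Pr_f\bigl\{W_n(x)\le s^{1/3}\rho_n(f,x)\bigr\}\ \to\ 1
$$
for every log-concave $f$ and every kink $x$ of $f$ with $F(x)\in E$.
\end{enumerate}
\end{Theorem}

This is the precise meaning of (\ref{headline}). Without knowledge of the kink's quantile level, the sharp width is $\rho_n(f,x)$. Moreover, the quantile levels at which a given sequence attains $W_n(x)=o_P(\rho_n)$ at some kink form a set of packing dimension zero.

\subsection{A band that avoids the logarithm}

A test of the form (\ref{df}) sees only the numbers $G(X_i)$, so it cannot know where $\log g$ bends. We now give it this information. For a log-concave density $g$ let
$$
\theta_g(u):=\frac1\pi\arctan\Bigl((\log g)'\bigl(G^{-1}(u)+\bigr)\Bigr),\qquad0<u<1,
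$$
with $\theta_g(u):=\frac12$ for $u\le0$ and $\theta_g(u):=-\frac12$ for $u\ge1$. This function is non-increasing. For $I=(m,i)$ put
\begin{align*}
\nu_I(g)&:=\theta_g\bigl((i-125)m/n\bigr)-\theta_g\bigl((i+125)m/n\bigr),\\
w_I(g)&:=\frac{w^0_I}2+\frac{n^{2/3}}{1000\,m}\,\nu_I(g)\,1(m\ge n^{2/3}).
\end{align*}
Thus $\nu_I(g)$ measures the angle through which the graph of $\log g$ turns around the block. For each size the $\nu_I(g)$ sum to at most $250$ by telescoping, so $\sum_Iw_I(g)\le1$. Define
$$
\CC_n^*:=\left\{G:\ g\mbox{ is log-concave},\ \ G\in\BB\bigl(w(g),\tfrac\alpha2\bigr),\ \ \|G-F_n\|_\infty\le\sqrt{\frac{\log(4/\alpha)}{2n}}\right\}.
$$

\begin{Theorem}\label{thm3}
Let $f$ be log-concave, and consider the band induced by $\CC_n^*$.
\begin{enumerate}
\item[(a)] For every $n$ we have $\Pr_f\{\hat\ell\le\phi\le\hat\mu\mbox{ on }\mathbb R\}\ge1-\alpha$, and the conclusion of Theorem~\ref{thm1}(a) holds with $r_0$ in place of $r_w$.
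\item[(b)] $W_n(x)=O_P(n^{-1/3})$ at each kink $x$. If $\phi$ consists of finitely many linear pieces, then $\sup_{x\in J}W_n(x)=O_P(n^{-1/3})$ for every compact interval $J\subset S_f$.
\item[(c)] This rate is optimal. If $x$ is a kink, there is $c=c(f,x,\alpha)>0$ such that for large $n$ every confidence interval for the log density at $x$, with level $1-\alpha$ over the log-concave class, has length at least $cn^{-1/3}$ with $\Pr_f$-probability at least $1-3\alpha$.
\end{enumerate}
\end{Theorem}

\section{Some examples}

{\bf A linear piece.} Let $\phi$ be linear on a neighborhood of a compact interval $J\subset S_f$. Taking $m$ to be a small multiple of $n$ gives $r_0=O(n^{-1/2})$ and $r_{w^{\rm W}}=O(\sqrt{\log\log n/n})$ on $J$. The iterated logarithm in the theorem of WASB therefore comes from their weights.
\smallskip

{\bf A smooth log density.} If $\phi'$ is Lipschitz near $J$, then $\Delta(x,h)=O(h^2)$. Taking $m\asymp n^{4/5}(\log n)^{1/5}$ gives $\sup_JW_n=O_P((\log n/n)^{2/5})$ for both $w^0$ and $w^{\rm W}$. This is the usual minimax rate in the supremum norm, so the conjecture of WASB holds on such intervals for the unrelaxed band (\ref{band}).
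\smallskip

{\bf Asymmetric Laplace densities.} For $0<q<1$ let
$$
f_q(x):=q(1-q)\exp\bigl(-\max\{qx,(q-1)x\}\bigr).
$$
The log density has two linear pieces, with $\kappa=1$ and $F_q(0)=q$. By Theorem~\ref{thm2}(a), every sequence of distribution-free sets satisfies, for almost every $q$ and all $s\in(0,1)$,
$$
\limsup_{n\to\infty}\ \Pr_{f_q}\left\{W_n(0)>\left(\frac{s\log n}{2nq(1-q)}\right)^{1/3}\right\}\ \ge\ 1-2\alpha.
$$
Restricting $q$ to the middle-thirds Cantor set lowers the sharp constant by the factor $(\log2/\log3)^{1/3}$. The band from $\CC_n^*$ has width $O_P(n^{-1/3})$ uniformly on compact sets, for every $q$.

\section{Discussion}

Among distribution-free sets, the economies made by WASB cost only constants. A dyadic grid, disjoint blocks of each size and a union bound suffice to match any test of uniformity. The loss in rate at a kink comes from applying one test to all candidates, and it amounts to a factor of order $\log n$ in the sample size.

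We have not studied the computation of the band from $\CC_n^*$. Its constraints depend on the slopes of the candidate, so the algorithm of WASB does not apply as it stands. Its constants would also need tuning before it could help at moderate sample sizes.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm1} and Corollary~\ref{cor}}

In this subsection $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$, and in the proof of part (a) also on $\eta$. We use three facts.

\begin{Fact}\label{f1}
If $x\in S_f$ and $|y-x|\le\qb/(8f(x))$, then $y\in S_f$,
$$
\tfrac23\le f(y)/f(x)\le\tfrac32\qquad\mbox{and}\qquad|\phi(y)-\phi(x)|\le3f(x)|y-x|/\qb.
$$
\end{Fact}
Indeed, bounding $\phi$ by a tangent line and integrating over a tail gives $|\phi'|\le f/\min(F,1-F)$ on $S_f$, for both one-sided derivatives. Move from $x$ towards $y$. As long as $f\le2f(x)$ we have $|F-q|\le\qb/4$. Hence $|\phi'|\le8f(x)/(3\qb)$ and $|\phi-\phi(x)|\le1/3$. By continuity, we reach $y$ without leaving $S_f$ or violating $f\le2f(x)$.

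\begin{Fact}\label{f2}
If $G\in\BB(w,a)$, the block $I$ has size $m$, and $\log(e/w_I)\le\lambda\le m$, then $|nG(Y_I)/m-1|\le C(a)\sqrt{\lambda/m}$.
\end{Fact}
This follows from Proposition~2.1 of D\"umbgen~(1998), quoted as Fact~2 in WASB. It implies that a Beta$(m,n+1-m)$ variable $V$ has $(n+1)V-m>\sqrt{2mt}+t$ with probability at most $e^{-t}$, and likewise for $m-(n+1)V$.

\begin{Fact}\label{f3}
If $D$ is an interval with $F(D)\le1/2$, then
$$
\Pr\Bigl\{\sup_{D'}n|F_n(D')-F(D')|>z\Bigr\}\le8nF(D)/z^2,
$$
where $D'$ ranges over the subintervals of $D$.
\end{Fact}
This is Doob's inequality for the martingale $(U_n(t)-t)/(1-t)$, where $U_n$ is the uniform empirical cdf, since a subinterval is a difference of two initial segments.

We will also use that if $L$ is the chord of $\phi$ over $[x-h,x+h]$, extended linearly, then concavity gives
\begin{equation}\label{chord}
0\le\phi-L\le2\Delta(x,h)\ \mbox{ on }[x-h,x+h],\qquad\phi\le L\ \mbox{ elsewhere.}
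\end{equation}

The proof rests on three lemmata. The first one is deterministic.

\begin{Lemma}\label{local}
Let $x\in S_f$, let $m\le n\qb/128$ be a size, and suppose $|F_n(x)-q|\le m/n$. Let $g$ be a log-concave density. If $|nH(Y_I)/m-1|\le\eps\le1/4$ for $H\in\{F,G\}$ and all blocks $I$ of size $m$ near $q$, then
$$
|\log g(x)-\phi(x)|\le75\bigl(\Delta(x,h_m)+\eps\bigr).
$$
\end{Lemma}

For a function $\beta\ge0$ on $[0,1]$ with $\int\beta<1$, let $Q_\beta$ be the law of $n$ independent draws from the density $1+\beta-\int\beta$. We call $\beta$ a \emph{bump at $I=(m,i)$ of energy at most $k$} if
$$
\beta(u)=0\ \mbox{ for }\Bigl|u-\frac{im}n\Bigr|>\frac{1500\,m}n,\qquad\mbox{and}\qquad\int\beta^3\le\frac mn\Bigl(\frac km\Bigr)^{3/2}.
$$
Given $A$ as in (\ref{df}), we call $\beta$ \emph{detected} if $Q_\beta(A)<1-2\alpha$.

\begin{Lemma}\label{count}
There are constants $\eps_0,C_0>0$, depending only on $\alpha$, such that no bump of energy at most $\eps_0$ is detected, and for each $k\ge1$ at most $e^{C_0k}$ blocks carry a detected bump of energy at most $k$.
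\end{Lemma}

Bumps arise from perturbations of $f$. Let $\zeta\ge0$ be finite with $\phi-\zeta$ concave, and put
\begin{equation}\label{pert}
Z:=\int fe^{-\zeta},\qquad g:=fe^{-\zeta}/Z,\qquad\beta:=Z\,(e^\zeta-1)\circ G^{-1}.
\end{equation}
Then $g$ is log-concave and $\int\beta=1-Z$. Under $f$, the variable $G(X_1)$ has density $(f/g)\circ G^{-1}=1+\beta-\int\beta$. Therefore
\begin{equation}\label{accept}
\Pr_f\{G\in\CC\}=Q_\beta(A).
\end{equation}
Jensen's inequality and $e^\zeta-1\le\zeta e^\zeta$ give
\begin{equation}\label{moments}
0\le1-Z\le-\log Z\le\int\zeta f,\qquad\int\beta^3\le\int\zeta^3e^{2\zeta}f.
\end{equation}
Since $\min(f,g)\ge fe^{-\zeta}$, we also have $\|G-F\|_\infty\le1-Z\le F(\{\zeta>0\})$. So if $\zeta$ vanishes outside an interval $D\ni x$, then
\begin{equation}\label{support}
\beta(u)=0\quad\mbox{for }|u-q|>2F(D).
\end{equation}

\begin{Lemma}\label{alt}
Let $x\in S_f$ and $0<\delta\le1/4$. There is a perturbation (\ref{pert}) with $|\log g(x)-\phi(x)|\ge c\delta$, and with $\zeta$ vanishing outside an interval $D\ni x$, of each of the following kinds.
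\begin{enumerate}
\item[(i)] If $m$ is admissible and $\Delta(x,2h_m)\ge\delta$, one with $F(D)\le48m/n$ and $\int\beta^3\le C\delta^3m/n$.
\item[(ii)] In all cases, one with $F(D)\le e\qb$, $\int\beta^3\le C\delta^3\qb$ and $\int\beta\le e\delta\qb$.
\end{enumerate}
\end{Lemma}

\noindent{\bf Part (a).} Apply Fact~\ref{f3} to both tails of mass $t=2^{-j}$, $j\ge1$, with $z=(nt/2)^{2/3}$, and sum over $t\ge M/n$. Outside an event of probability $O(M^{-1/3})$ we obtain
\begin{equation}\label{rank}
n|F_n(x)-q|\le(n\qb)^{2/3}\quad\mbox{for all $x$ with }n\qb\ge M.
\end{equation}
Choose $M=M(\eta)$ so that this probability is at most $\eta/2$. Then (\ref{rank}) and $F\in\BB(w,\eta/2)$ hold together with probability at least $1-\eta$. We work on this event.

Let $c_0$ be a small constant. If $r_w(f,x)\ge c_0$, the claim holds with $C=1/c_0$. Otherwise let $m$ attain the minimum in (\ref{r}). Since $\lambda_w\ge1$, we have $n\qb\ge m\ge c_0^{-2}\ge M$. So (\ref{rank}) and admissibility give $|F_n(x)-q|\le m/n$. By Fact~\ref{f2}, Lemma~\ref{local} applies to every retained $g$ with $\eps=C\sqrt{\lambda_w(m,q)/m}\le Cc_0\le1/4$. This proves (a).
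\medskip

\noindent{\bf Part (b).} Let $k_I$ be the least integer $k\ge1$ such that $I$ carries a detected bump of energy at most $k$, with $k_I=\infty$ if there is none. By Lemma~\ref{count}, the numbers $v_I:=e^{-(C_0+1)k_I}$ satisfy $\sum_Iv_I\le\sum_{k\ge1}e^{-k}\le1$. Define weights by
$$
w_{(m,i)}:=\frac1{13}\sum_{|j-i|\le6}v_{(m,j)},
$$
where pairs that are not blocks contribute zero.

Fix $f$ and $x$. For admissible $m$ put $I_m:=(m,\lceil nq/m\rceil)$. Every block of size $m$ near $q$ has weight at least $v_{I_m}/13$, so $\lambda_w(m,q)\le Ck_{I_m}$. No bump at $I_m$ of energy at most $\max(\eps_0,k_{I_m}-1)$ is detected. Hence for a constant $c_1>0$,
\begin{equation}\label{blind}
\mbox{no bump at $I_m$ of finite energy at most $c_1\lambda_w(m,q)$ is detected.}
\end{equation}

Write $r:=r_w(f,x)$. It suffices to find a perturbation with $Q_\beta(A)\ge1-2\alpha$ and $|\log g(x)-\phi(x)|\ge cr$. By (\ref{accept}), $f$ and $g$ are then both retained with probability at least $1-3\alpha$.

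Suppose first that admissible sizes exist. Let $m$ be the smallest one with $\Delta(x,2h_m)\ge r/2$. If there is no such size, let $m$ be the largest admissible size. We claim that
\begin{equation}\label{noise}
r\le C\sqrt{\lambda_w(m,q)/m}.
\end{equation}
By definition $r\le\Delta(x,h_m)+\sqrt{\lambda_w(m,q)/m}$. If $m/2$ is admissible, then $\Delta(x,h_m)=\Delta(x,2h_{m/2})<r/2$, and (\ref{noise}) follows. If not, then $n\qb>(m/2)^{3/2}$, and Fact~\ref{f1} gives $\Delta(x,h_m)\le24m/(n\qb)\le Cm^{-1/2}$. Again (\ref{noise}) follows.

Let $\delta:=c_2r$ with $c_2\le1/4$. If $\Delta(x,2h_m)\ge r/2$, use Lemma~\ref{alt}(i). Otherwise $m$ is the largest admissible size, so $\qb<256m/n$, and we use Lemma~\ref{alt}(ii). In both cases $2F(D)\le1400m/n$ and $\int\beta^3\le C\delta^3m/n$. By (\ref{support}) and (\ref{noise}), $\beta$ is a bump at $I_m$ of energy at most $C\delta^2m\le Cc_2^2\lambda_w(m,q)$. For a small constant $c_2$ it is not detected, by (\ref{blind}).

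If no size is admissible, then $r=1$ and $n\qb\le256^3$. Use Lemma~\ref{alt}(ii) with a small constant $\delta$. The total variation distance between $Q_\beta$ and $Q_0$ is at most $n\int\beta\le e\delta n\qb\le\alpha$, so $Q_\beta(A)\ge1-2\alpha$. $\Box$
\medskip

\noindent{\bf Proof of Corollary~\ref{cor}:} Take $w$ from part (b). Let $\mathcal N$ be the union of the intervals $((i-1)m/n,\,im/n]$ over the blocks with $w_{(m,i)}>m/(n\eta)$. Its measure is at most $\eta\sum_Iw_I\le\eta$. If $q\notin\mathcal N$ and $m$ is admissible, then $w_{I_m}\le m/(n\eta)$. Hence
$$
\log(n/m)\le\lambda_w(m,q)+\log(1/\eta)\le\lambda_w(m,q)\log(e/\eta).
$$
Since $\lambda_{w^0}(m,q)\le3\log(n/m)$ for admissible $m$, we get $r_0\le\sqrt{3\log(e/\eta)}\;r_w$. $\Box$
\medskip

\noindent{\bf Proof of Lemma~\ref{local}:} Let $i_0:=\lceil nF_n(x)/m\rceil$ and $Y_j:=Y_{(m,i_0+j)}$ for $j=-1,\ldots,3$. These blocks exist and are near $q$, and $x\in Y_0$. Any four of the $Y_j$ have total $F$-mass at most $5m/n$. By Fact~\ref{f1}, each half of $[x-h_m,x+h_m]$ has mass at least $16m/(3n)$. So all the $Y_j$ lie in this interval, and their lengths differ by factors of at most $\frac53\cdot\frac94<4$.

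Let $L$ be the chord of $\phi$ over this interval. Put $\psi:=\log g-L$ and $a:=3\eps+2\Delta(x,h_m)$. We have $|\log(G(Y_j)/F(Y_j))|\le3\eps$. So by (\ref{chord}), each $Y_j$ contains a point where $\psi\ge-a$ and a point where $\psi\le a$. Choose $y_{-1}\in Y_{-1}$ and $y_3\in Y_3$ of the first kind, and $y_1\in Y_1$ of the second kind.

Since $\psi$ is concave and $y_{-1}<x<y_3$, we get $\psi(x)\ge-a$. Next, $y_1=tx+(1-t)y_3$ with $t\ge|Y_2|/(|Y_0|+\cdots+|Y_3|)\ge1/13$. Hence $t(\psi(x)+a)\le\psi(y_1)+a\le2a$, and $\psi(x)\le25a$. The claim follows from $\log g(x)-\phi(x)=\psi(x)-\Delta(x,h_m)$. $\Box$
\medskip

\noindent{\bf Proof of Lemma~\ref{count}:} Let $\beta,\beta'$ be bumps of energy at most $k$ at blocks of sizes $m\le m'$. Let $R,R'$ be the densities of $Q_\beta,Q_{\beta'}$ on $[0,1]^n$, and let $\E_0$ denote expectation under $Q_0$. Then
$$
\E_0RR'=\Bigl(1+\int\beta\beta'-\int\beta\int\beta'\Bigr)^n\le\exp\Bigl(n\int\beta\beta'\Bigr),
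$$
and H\"older's inequality gives
\begin{equation}\label{holder}
n\int\beta\beta'\le n\,\|\beta\|_3\|\beta'\|_3\,(3000m/n)^{1/3}\le15k\,(m/m')^{1/6}.
\end{equation}
Suppose that $N$ distinct blocks carry detected bumps of energy at most $k$. Choose one bump for each block, and let $\bar R$ be the average of the $N$ densities. Then
$$
\alpha<\E_0(1-\bar R)1_A\le(\E_0\bar R^2-1)^{1/2}.
$$
Put $\tau:=\log(1+\alpha^2/2)$. For $N=1$ and $k\le\eps_0:=\tau/15$, (\ref{holder}) gives $\E_0\bar R^2\le e^\tau$, a contradiction.

Now let $k\ge1$. A pair with $n\int\beta\beta'>\tau$ has intersecting supports and $m'/m\le(15k/\tau)^6$. Given the block of size $m$, there are at most $Ck$ such sizes $m'\ge m$, and at most $6001$ such blocks of each size. So there are at most $CkN$ such ordered pairs, and
$$
1+\alpha^2<\E_0\bar R^2\le e^\tau+Cke^{15k}/N.
$$
Thus $N\le2Cke^{15k}/\alpha^2\le e^{C_0k}$. $\Box$
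\medskip

\noindent{\bf Proof of Lemma~\ref{alt}:} Note that $\log g(x)-\phi(x)=-\zeta(x)-\log Z$.

(i) Let $D:=[x-2h_m,x+2h_m]$. By Fact~\ref{f1}, $F(D)\le48m/n<1/5$. Let $L$ be the chord of $\phi$ over $D$. Put $t:=\delta/\Delta(x,2h_m)\le1$ and $\zeta:=t(\phi-L)_+$. Then $\phi-\zeta=(1-t)\phi+t\min(\phi,L)$ is concave, $\zeta(x)=\delta$ and $\zeta\le2\delta1_D$. By (\ref{moments}), $-\log Z\le2\delta/5$ and $\int\beta^3\le C\delta^3m/n$.

(ii) By symmetry assume $q\le1/2$. Put $h:=q/f(x)$, $T(y):=(x-y)/h$ and $D:=(-\infty,x+h]$. The cdf of a log-concave density is log-concave, so the tangent of $\log F$ at $x$ gives
$$
\Pr_f\{T(X_1)\ge t\}\le qe^{-t}\quad\mbox{for all real }t.
$$
In particular $F(D)\le eq$. Take $\zeta:=\delta(1+T)_+$ if $q\le1/4$, and $\zeta:=\delta T_+$ otherwise. Both functions are convex and at most $\delta(1+T)_+$. Since $\delta\le1/4$, the tail bound gives $\int\zeta f\le eq\delta$ and $\int\zeta^3e^{2\zeta}f\le C\delta^3q$. The bounds on $\beta$ now follow from (\ref{moments}).

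If $q\le1/4$, then $\zeta(x)+\log Z\ge(1-e/4)\delta$. If $q>1/4$, then $\zeta(x)=0$, and Fact~\ref{f1} gives $\Pr_f\{T(X_1)\ge1/8\}\ge13q/16>1/5$. Hence $-\log Z\ge1-Z\ge(1-e^{-\delta/8})/5\ge c\delta$. $\Box$

\subsection{Proof of Theorem~\ref{thm2}}

Put $t_n:=(\log n/n)^{1/3}$ and $\Lambda(z):=(1-|z|)_+$. Then $\int\Lambda=1$, $\int\Lambda^2=2/3$ and $\int|z|\Lambda(z)\,dz=1/3$. At a kink $x$ there is a real $a$ such that
\begin{equation}\label{kink}
\phi(x+y)=\phi(x)+ay-\tfrac\kappa2|y|+o(|y|)\qquad(y\to0).
\end{equation}
Consider the perturbation (\ref{pert}) with $\zeta=(\phi-L)_+$, where $L$ is the chord over $[x-h,x+h]$. By (\ref{kink}), $\zeta(x+hz)=\frac{\kappa h}2(\Lambda(z)+o(1))$ uniformly in $|z|\le1$ as $h\to0$. Thus $\log Z=O(h^2)$. The function $\beta$ is uniformly $O(h)$, and by (\ref{support}) it vanishes outside an $O(h)$-neighborhood of $q$. Moreover,
\begin{equation}\label{cap}
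\phi(x)-\log g(x)\sim\frac{\kappa h}2,\qquad\int\beta^2\sim\frac{f(x)\kappa^2h^3}6.
\end{equation}

\noindent{\bf Part (a).} Fix $s<s_1<s_2<s_3$. Let $q\in E_s$, with $f$ and $x$ as in the definition of $E_s$. Use (\ref{cap}) with $h=2s_1^{1/3}\rho_n/\kappa$. Then $\phi(x)-\log g(x)\sim s_1^{1/3}\rho_n$ and $n\int\beta^2\sim\frac23s_1\log n$. For large $n$, the event $W_n(x)\le s^{1/3}\rho_n$ forces $F\notin\CC_n$ or $G\notin\CC_n$. By (\ref{accept}), $\limsup_nQ_\beta(A_n)<1-\alpha$, where $A_n$ is the set that defines $\CC_n$.

Hence $E_s\subset\bigcup_{M\ge2}E^M$, where for integer $M$ the set $E^M$ consists of the $q$ such that for every $n\ge M$ some $\beta\ge0$ with $\int\beta<1$ satisfies
$$
\beta\le Mt_n1_{[q-Mt_n,\,q+Mt_n]},\qquad n\int\beta^2\le\tfrac23s_2\log n,\qquad Q_\beta(A_n)\le1-\alpha-\tfrac1M.
$$
Since $s_3$ can be taken arbitrarily close to $s$, it suffices to show that each $E^M$ has upper box dimension at most $s_3$.

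Take $N$ points of $E^M$ with mutual distances greater than $2Mt_n$. Their functions $\beta_1,\ldots,\beta_N$ are supported in disjoint intervals. Let $R_j$ be the density of $Q_{\beta_j}$, and put $T:=n^{s_3/3}$ and $\tilde R_j:=\min(R_j,T)$.

Under $Q_0$, the variables $\tilde R_j$ and $\tilde R_k$ have non-positive covariance for $j\ne k$. To see this, let $n_j,n_k$ count the observations in the two intervals. Given these counts, $\tilde R_j$ and $\tilde R_k$ are independent. Their conditional means are non-decreasing functions of $n_j$ and of $n_k$ respectively, because
$$
R_j(u_1,\ldots,u_n)=\Bigl(1-\int\beta_j\Bigr)^n\prod_{i=1}^n\Bigl(1+\frac{\beta_j(u_i)}{1-\int\beta_j}\Bigr).
$$
Given $n_j$, the count $n_k$ is binomial with $n-n_j$ trials and a fixed success probability. So the covariance is that of a non-decreasing and a non-increasing function of $n_j$, which is non-positive.

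Also $\E_0\tilde R_j^2\le T\,\E_0R_j=T$. With $\bar R$ the average of the $R_j$, it follows that
\begin{equation}\label{trunc}
\frac1M\le\E_0|\bar R-1|\le\sqrt{T/N}+2\max_j\E_0(R_j-T)_+.
\end{equation}
Choose $b>0$ with $(1+b)s_2<s_3$. The function $\beta_j-\int\beta_j$ has mean zero and is bounded by $Mt_n\to0$. A second order Taylor expansion gives, uniformly in $j$,
$$
\E_0R_j^{1+b}\le\exp\Bigl((1+o(1))\frac{b(1+b)}2\,n\int\beta_j^2\Bigr)\le n^{(1+o(1))b(1+b)s_2/3}.
$$
So $\E_0(R_j-T)_+\le T^{-b}\,\E_0R_j^{1+b}\to0$, and (\ref{trunc}) gives $N\le4M^2n^{s_3/3}$ for large $n$. A maximal separated set therefore yields a cover of $E^M$ by at most this many intervals of length $4Mt_n$. Since $t_{n+1}/t_n\to1$ and $\log(1/t_n)\sim\frac13\log n$, the upper box dimension of $E^M$ is at most $s_3$.
\medskip

\noindent{\bf Part (b).} Choose $s'$ with $\dim_PE<s'<s$. Cover $E$ by an increasing sequence of subsets of $(0,1)$, each of upper box dimension less than $s'$. Take $n^{-1/3}$-nets of these sets, advancing through the sequence slowly enough. This gives sets $\UU_n$ with $|\UU_n|\le n^{s'/3}$ such that each $q\in E$ is within $n^{-1/3}$ of $\UU_n$ for all large $n$.

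Put $\lambda_n:=\log(3n^{s'/3}\log(en)/\alpha)\sim\frac{s'}3\log n$. Let $\CC_n$ consist of the $G\in\BB(w^0,\alpha/3)$ with $\|G-F_n\|_\infty\le\sqrt{\log(6/\alpha)/(2n)}$ and
\begin{equation}\label{tri}
\frac1n\sum_{i=1}^n\Lambda\Bigl(\frac{G(X_i)-u}p\Bigr)\le p+\sqrt{\frac{4p\lambda_n}{3n}}+\frac{\lambda_n}n
\end{equation}
for all $u\in\UU_n$ and all $p=jn^{-1/3}$ with integer $1\le j\le\log n$. For $G=F$ the summands lie in $[0,1]$, with mean at most $p$ and second moment at most $2p/3$. By Bernstein's inequality each instance of (\ref{tri}) fails with probability at most $e^{-\lambda_n}$. Together with the inequality $\Pr\{\|F_n-F\|_\infty>z\}\le2e^{-2nz^2}$ of Massart~(1990), this shows that $\CC_n$ is distribution-free with level $1-\alpha$.

Fix $f$ and a kink $x$ with $q\in E$. Write $\gamma:=\log g$. All stochastic order symbols below are uniform over retained $g$. Since $\phi$ is locally Lipschitz, taking $m\asymp nt_n$ shows that $r_0=O(t_n)$ uniformly on a neighborhood of $x$. By Theorem~\ref{thm1}(a),
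\begin{equation}\label{apriori}
\gamma-\phi=O_P(t_n)\quad\mbox{uniformly on a neighborhood of }x.
\end{equation}

\emph{The upper limit.} Fix $M\ge1$ and put $y_j:=x+jMt_n$ for $j=1,2$. Let $m$ be the largest size with $h_m(y_j)\le Mt_n$. It is admissible for large $n$, and $\Delta(y_j,h_m(y_j))=o(t_n)$ by (\ref{kink}). Hence $r_0(f,y_j)\le(CM^{-1/2}+o(1))t_n$, with $C$ independent of $M$. Concavity gives $\gamma(x)\le2\gamma(y_1)-\gamma(y_2)$, while $2\phi(y_1)-\phi(y_2)=\phi(x)+o(t_n)$. Apply Theorem~\ref{thm1}(a) at $y_1$ and $y_2$. Since $M$ is arbitrary, we obtain
\begin{equation}\label{up}
\gamma(x)\le\phi(x)+o_P(t_n).
\end{equation}

\emph{The lower limit.} Put $\delta:=(s')^{1/3}\rho_n$ and $h:=2\delta/\kappa$. Choose $u\in\UU_n$ with $|u-q|\le n^{-1/3}$, and choose $p$ in the grid with $p\sim f(x)h$. Then $G(x)-u=o_P(t_n)$. By (\ref{apriori}),
$$
\frac{G(y)-u}p=\frac{y-x}h+o_P(1)\quad\mbox{uniformly on }D:=[x-2h,x+2h].
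$$
So $\Psi(y):=\Lambda((G(y)-u)/p)$ equals $\Lambda((y-x)/h)+o_P(1)$ on $D$. Since $G$ is monotone, $\Psi$ vanishes outside $D$ with probability tending to one. The upper level sets of $\Psi$ are intervals, so Fact~\ref{f3} gives
$$
\int\Psi\,d(F_n-F)=O_P(\sqrt{h/n})=o_P(pt_n).
$$
For large $n$ we have $\int\Psi g=p$. Also $4\lambda_n/(3np)\sim\frac49\delta^2$ and $\lambda_n/(np)=O(t_n^2)$. Therefore (\ref{tri}) implies
$$
\frac1p\int\Psi\,(f-g)\le\tfrac23\delta+o_P(t_n).
$$
On $D$ we have $f-g=f(x)(\phi-\gamma)+o_P(t_n)$ by (\ref{apriori}). So the left side equals
$$
\int\Lambda(z)\,(\phi-\gamma)(x+hz)\,dz+o_P(t_n)\ \ge\ \phi(x)-\frac{\kappa h}6-\gamma(x)+o_P(t_n),
$$
by (\ref{kink}) and Jensen's inequality for $\gamma$. As $\kappa h/6=\delta/3$, we get $\gamma(x)\ge\phi(x)-\delta-o_P(t_n)$. With (\ref{up}) this gives $W_n(x)\le((s')^{1/3}+o_P(1))\rho_n$, and $s'<s$. $\Box$

\subsection{Proof of Theorem~\ref{thm3}}

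\noindent{\bf Part (a).} The weights $w(f)$ are not random, so $F\in\BB(w(f),\alpha/2)$ with probability at least $1-\alpha/2$. Massart's inequality then gives $\Pr_f\{F\in\CC_n^*\}\ge1-\alpha$. Since $w(g)\ge w^0/2$ for every $g$, we have $\CC_n^*\subset\BB(w^0,\alpha/4)$, and Theorem~\ref{thm1}(a) applies.
\medskip

\noindent{\bf Part (b).} The argument runs from coarse to fine sizes. A candidate that is accurate at one size must bend near the kink. It then gives large weight to the nearby blocks of the next size, which forces it to be accurate at that size too.

Fix a kink $x$ and $\eta\in(0,1)$. Constants may now depend on $f,x,\alpha,\eta$. Write $z_m:=m/n^{2/3}$, and let $m_1$ be the size in $[n^{3/4},2n^{3/4})$. Define non-random weights by $v_{(m,i)}:=1/(200z_m)$ if $z_m\ge1$ and $|i-nq/m|\le40$, and $v_{(m,i)}:=0$ otherwise. They sum to at most $162/200$. With probability at least $1-3\eta$, we have
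$$
F\in\BB(v,\eta),\qquad\|F_n-F\|_\infty\le Cn^{-1/2},
$$
and the bound by $Cr_0$ from part (a) holds. Work on this event, and let $g=e^\gamma$ be retained. Then $\|G-F\|_\infty\le Cn^{-1/2}$. We take $n$ large. All $o(\cdot)$ terms are uniform in $g$ and in $n^{2/3}\le m\le m_1$.

Put $d_m:=2h_m(x)=16m/(nf(x))$, and consider the statement
$$
P(m):\qquad|\gamma(y)-\phi(y)|\le\kappa d_m/16\quad\mbox{for }y\in\{x\pm d_m,\ x\pm2d_m\}.
$$
At these four points $h_m(y)<d_m$. So the interval defining $\Delta(y,h_m(y))$ lies on one side of $x$, and (\ref{kink}) gives
\begin{equation}\label{flat}
\Delta(y,h_m(y))=o(d_m).
\end{equation}
For $m=m_1$ it follows that $r_0(f,y)\le o(d_{m_1})+Cn^{-3/8}\sqrt{\log n}=o(d_{m_1})$ at the four points. Hence $P(m_1)$ holds.

Suppose that $n^{2/3}\le m<m_1$ and that $P(2m)$ holds. Compare the chords of $\gamma$ and $\phi$ over $[x-2d_{2m},x-d_{2m}]$ and over $[x+d_{2m},x+2d_{2m}]$. By concavity, for $y\in S_g$,
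$$
\gamma'(y+)\ge\phi'(x-)-\frac\kappa8\ \mbox{ if }y\le x-2d_{2m},\qquad
\gamma'(y+)\le\phi'(x+)+\frac\kappa8\ \mbox{ if }y\ge x+2d_{2m}.
$$
Moreover, $G(x\pm2d_{2m})=q\pm(64+o(1))m/n$. Since $40+64<125$, every block $I=(m,i)$ with $|i-nq/m|\le40$ satisfies
$$
\nu_I(g)\ge\theta_0:=\frac1\pi\Bigl[\arctan\Bigl(\phi'(x-)-\frac\kappa8\Bigr)-\arctan\Bigl(\phi'(x+)+\frac\kappa8\Bigr)\Bigr]>0.
$$
So both $w_I(g)$ and $v_I$ are at least $c/z_m$ for these blocks.

If $|y-x|\le2d_m$, then $|F(y)-q|\le(32+o(1))m/n$. Hence all blocks of size $m$ near $F(y)$ are among these blocks. Also $|F_n(y)-F(y)|\le m/n$. Fact~\ref{f2} and Lemma~\ref{local} give
\begin{equation}\label{step}
|\gamma(y)-\phi(y)|\le75\,\Delta(y,h_m(y))+C\sqrt{\frac{\log(ez_m)}m}\qquad\mbox{for }|y-x|\le2d_m,
\end{equation}
with $C$ independent of $m$, $n$ and $g$. The last term is at most $C'd_m\sqrt{\log(ez_m)/z_m^3}$. By (\ref{flat}), there is therefore a constant $z_*\ge1$ such that (\ref{step}) implies $P(m)$ whenever $z_m\ge z_*$.

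By downward induction, (\ref{step}) holds for the size $m$ with $z_*\le z_m<2z_*$. Take $y=x$. Since $\Delta(x,h_m)=O(m/n)$, we obtain $|\gamma(x)-\phi(x)|\le Cn^{-1/3}$ for all retained $g$. This proves the first claim.

If $\phi$ has finitely many linear pieces, cut $J$ at the kinks. Each endpoint and midpoint of the resulting intervals is either a kink or a point near which $\phi$ is linear. In the latter case $r_0=O(n^{-1/2})$. So $|\gamma-\phi|=O_P(n^{-1/3})$ at these finitely many points, uniformly over retained $g$. On each interval $\gamma-\phi$ is concave. A concave function that is bounded in absolute value by $a$ at the endpoints and midpoint of an interval is bounded by $3a$ on the whole interval. This proves the second claim.
\medskip

\noindent{\bf Part (c).} Use (\ref{cap}) with $h=\eps n^{-1/3}$. The total variation distance between the laws of the sample under $f$ and $g$ equals that between $Q_\beta$ and $Q_0$. It is at most $(\exp(n\int\beta^2)-1)^{1/2}$, which is at most $\alpha$ if $\eps$ is small and $n$ is large. So with $\Pr_f$-probability at least $1-3\alpha$, the interval contains both $\phi(x)$ and $\log g(x)$. These differ by $(1+o(1))\kappa\eps n^{-1/3}/2$. $\Box$

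\subsection*{References}

\begin{description}
\item Birnbaum, Z.W. and Rubin, H. (1954). On distribution-free statistics. {\sl Ann. Math. Statist.} {\bf 25}, 593--598.
\item Cai, T.T., Low, M.G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. {\sl Ann. Statist.} {\bf 41}, 722--750.
\item Datta, A., Mukherjee, S. and Sen, B. (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.
\item Davies, P.L. and Kovac, A. (2004). Densities, spectral densities and modality. {\sl Ann. Statist.} {\bf 32}, 1093--1136.
\item Donoho, D.L. (1988). One-sided inference about functionals of a density. {\sl Ann. Statist.} {\bf 16}, 1390--1420.
\item D\"umbgen, L. (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. {\sl Ann. Statist.} {\bf 26}, 288--314.
\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. {\sl Bernoulli} {\bf 9}, 423--449.
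\item D\"umbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. {\sl Ann. Statist.} {\bf 29}, 124--152.
\item D\"umbgen, L. and Wellner, J.A. (2023). A new approach to tests and confidence bands for distribution functions. {\sl Ann. Statist.} {\bf 51}, 260--289.
\item Falconer, K. (2003). {\sl Fractal Geometry}, 2nd ed. Wiley, Chichester.
\item Hengartner, N.W. and Stark, P.B. (1995). Finite-sample confidence envelopes for shape-restricted densities. {\sl Ann. Statist.} {\bf 23}, 525--550.
\item Janssen, A. (2000). Global power functions of goodness of fit tests. {\sl Ann. Statist.} {\bf 28}, 239--253.
\item Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. {\sl Univ. California Publ. Statist.} {\bf 1}, 277--330.
\item Lewis, R.M., Feng, O.Y., Reeve, H.W.J., Xu, M. and Samworth, R.J. (2025). Learning the score under shape constraints. arXiv:2512.14624.
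\item Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. {\sl Ann. Probab.} {\bf 18}, 1269--1283.
\item Pratt, J.W. (1961). Length of confidence intervals. {\sl J. Amer. Statist. Assoc.} {\bf 56}, 549--567.
\item Rissanen, J. (1984). Universal coding, information, prediction, and estimation. {\sl IEEE Trans. Inform. Theory} {\bf 30}, 629--636.
\item Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. arXiv:2011.03668, revised May 2022.
\item Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample performance vs.\ asymptotics. {\sl J. R. Stat. Soc. Ser. B} {\bf 84}, 1608--1639. arXiv:2008.06136.
\end{description}

\end{document}
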